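# The order of exact fault-hiding virtual actuators under controller-driven sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virtual actuator (VA) of Osella, Haimovich and Seron hides an actuator outage from a controller that varies its sampling period on-line. It has as many states, $n$, as the plant. We study how far this order can be reduced when the whole state is measured and one of $m$ actuators is lost. The fault must be hidden exactly, without knowledge of future periods, by adding a fixed linear function of the VA state to the measurement. Under uniform sampling, about $n/m$ states can suffice. We prove that with two periods of irrational ratio almost every plant needs at least $n-m(m-1)/2$ states, and that with any $m$ or more periods it needs at least $n-m+1$. For commensurate periods, we find the fraction of states that can be saved in terms of a count of roots of unity. For large $n$, each of these bounds is attained on an open set of stable plants, the last one up to an additive constant.

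## I. Introduction

A virtual actuator is a dynamic block placed between a faulty plant and a controller designed for the healthy plant [2]–[4]. It redirects the commands to the surviving actuators and corrects the measurements so that the controller does not notice the fault. The standard construction runs a full copy of the plant model, and a bank of VAs runs one copy per fault.

In networked control, the controller may also choose each sampling period from a finite set. Osella, Haimovich and Seron [1] extended the VA strategy to this varying sampling rate (VSR) setting. Given gains that are stabilising under arbitrary switching, their full-order VA achieves fault hiding and setpoint tracking. They argue that combining VSR with reconfiguration adds no difficulty to the two problems taken separately. They also note that their design does not need the periods to be multiples of one another.

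In this paper, we ask how much smaller their VA can be made. Under uniform sampling, this is a dynamic cover problem [6], dual to the design of low-order functional observers [5], [8]. Luenberger's construction gives order $\lceil n/(m-1)\rceil$ for almost every plant. Under VSR, one subspace must serve all the periods, as for the robust controlled invariants of [7]. Genericity results for switched systems, such as [9], let the modes vary independently, whereas here all modes come from one plant. We know of no earlier lower bound on the order that exploits variation of the period.

Our main contribution is to show that, for state measurement and exact hiding of one outage, the least order depends on the number and the arithmetic of the periods. Any second period forces almost every plant to keep at least $n/2-O(1)$ states, where the constant does not depend on $n$. A second period incommensurate with the first, however close to it, limits the saving to $m(m-1)/2$ states. Thus the full order used in [1] is nearly optimal for such periods, and VSR has a cost that is absent under uniform sampling. The upper bounds use the familiar fact that orthogonal projection preserves dissipativity. Two of the lower bounds pass from spaces of polynomials to their sets of degrees or vanishing orders, a standard device in linear analogues of additive combinatorics [10].

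Section II states the problem. Section III gives a necessary condition and a design method. The order bounds are proved in Section IV and illustrated in Section V. Section VI concludes.

## II. Problem formulation

### A. Continuous-time plant

Consider the plant
$$\dot x=Ax+BFu,\qquad y=x,\qquad v=C_vx,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $v\in\mathbb R^q$ and $1\le q<m\le n$. An invertible output matrix reduces to this case by a change of coordinates. The last actuator has been lost and the fault correctly diagnosed, so $F=I-e_me_m^\top$, where $e_i$ is the $i$-th unit vector.

A *plant* is a triple $(A,B,C_v)$. "Almost every" refers to Lebesgue measure on these triples, with the sampling periods held fixed.

### B. Varying-sampling-rate controller

At each sampling instant, the controller reads a signal $y_c$, issues a command $u_c$, and selects the next period from a set $\mathcal H=\{h_1,\dots,h_s\}$ of distinct positive numbers. With a zero-order hold,
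$$x^+=A^hx+B^hFu,\qquad A^h=e^{Ah},\quad B^h=\int_0^he^{At}B\,dt .$$
We assume that every $A^{h_j}-I$ is invertible, as is the case for almost every plant. Then $A$ is invertible. Define
$$E=A^{-1}B,\qquad \rho_j(\lambda)=\frac1{e^{\lambda h_j}-1},\qquad R_j=\rho_j(A),$$
and note that $B^h=(A^h-I)E$.

### C. Reduced-order virtual actuators

A *VA of order $r$* is a system
$$z^+=\Phi^hz+\Gamma^hu_c,\qquad u=-M^hz+N^hu_c,\qquad y_c=y+Tz,\tag{1}$$
with $z\in\mathbb R^r$ initialised at zero, that has the following properties for every sequence of periods in $\mathcal H$.

a) *Fault hiding:* $y_c^+=A^hy_c+B^hu_c$ for every command sequence.

b) *Stability:* the set $\{\Phi^h:h\in\mathcal H\}$ is asymptotically stable under arbitrary switching.

c) *Setpoint recovery:* if $u_c$ converges, then $z$ converges and $C_vTz\to0$.

By a), the controller sees a healthy plant with state $y_c$. By b) and c), a setpoint that it achieves for that plant is also achieved by the faulty one. Under the design assumptions of [1], the VA given there satisfies a)–c) with $r=n$ and $T=I$.

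Write $\theta=Tz$. For a step of length $h_j$, property a) reads $\theta^+=A^{h_j}\theta+B^{h_j}(u_c-Fu)$, or equivalently
$$R_j(\theta^+-\theta)=\theta+E(u_c-Fu).\tag{2}$$

## III. Virtual actuator features and design

### A. Features of a low-order virtual actuator

Let $m\le k\le n$. We say that complex matrices $(R_1,\dots,R_s,E)$ have *property $P_k$* if there are subspaces $U\subset W$ of complex row vectors such that
$$\dim W=k,\quad \dim W/U=m-1,\quad UE=0,\quad UR_j\subset W\ \text{ for all }j.\tag{3}$$

**Lemma 1.** If a plant has a VA of order $r\le n-m$, then $P_k$ holds for some $k\ge n-r$.

*Proof.* Let $V$ be the span of all reachable values of $\theta$, and let $V_0=V+\operatorname{im}EF$. Then $\dim V\le r$ and $\dim V_0/V\le m-1$.

From any reachable value $\theta_0$, continue with $u_c=0$ and the constant period $h_j$. The successive values satisfy $\theta_i\to0$ by b), and $R_j(\theta_{i+1}-\theta_i)\in V_0$ by (2). Summing over $i$ gives $R_j\theta_0\in V_0$. Hence $R_jV\subset V_0$.

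Next apply $u_c=e_m$ at a constant period. By c), the left side of (2) tends to zero, so $Ee_m\in V_0$. Hence $\operatorname{im}E\subset V_0$.

Take $W$ to be the annihilator of $V$. Take $U$ to be a subspace of the annihilator of $V_0$ that has codimension $m-1$ in $W$. ∎

Linearity of (1) was not used. Our lower bounds therefore also cover nonlinear fault-hiding mechanisms that read $y$ and remember past periods, provided that $\theta=y_c-y$ stays in a fixed $r$-dimensional subspace and has the two convergence properties used above.

The next result allows $P_k$ to be tested on a single, possibly degenerate, example.

**Lemma 2.** The tuples with property $P_k$ form a closed algebraic set, invariant under changes of state coordinates. Either $P_k$ fails for almost every plant, or it holds for $(\rho_1(A),\dots,\rho_s(A),E)$ for all complex $A$ and $E$ for which this tuple is defined.

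*Proof.* Conditions (3) define a closed algebraic subset of the product of the space of tuples with a flag variety. Flag varieties are projective, and projection along a projective variety preserves closed algebraic sets [12, Ch. 1]. Invariance is clear.

Substitute $R_j=\rho_j(A)$ in the defining polynomials and multiply by a sufficiently high power of $\prod_j\det(e^{Ah_j}-I)$. This gives entire functions of $(A,E)$. Either they all vanish identically, or their common real zeros form a null set. The change of variables $B=AE$ preserves null sets. ∎

### B. Virtual actuator design

Let $\mu=e_m^\top u_c$ be the command sent to the lost actuator. Suppose that $C_vEF$ has rank $q$, as it does for almost every plant, and put
$$\bar u=(C_vEF)^\dagger C_vEe_m,\qquad \bar\theta=-E(e_m-F\bar u),\tag{4}$$
where $\dagger$ denotes the Moore–Penrose inverse. Then $C_v\bar\theta=0$.

For comparison, we first recall the design for one period $h$, which is dual to that of [5]. Let $\nu=\lceil n/(m-1)\rceil$. For almost every plant, $(A^h,B^hF)$ is controllable in $\nu$ steps. Choose $\gamma_i$ so that $\eta_{i+1}=A^h\eta_i-B^hF\gamma_i$ leads from $\eta_0=-\bar\theta$ to $\eta_\nu=0$. With $\Delta\mu_t=\mu_t-\mu_{t-1}$, the signals
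$$u_t=u_{c,t}+\mu_t\bar u+\sum_{i<\nu}\gamma_i\Delta\mu_{t-i},\qquad \theta_t=\mu_t\bar\theta+\sum_{i<\nu}\eta_i\Delta\mu_{t-i}$$
satisfy (2), and $\mu_t$ cancels from $\theta_t$. This is a VA of order $\nu$ with state $(\mu_{t-1},\dots,\mu_{t-\nu})$.

Under VSR we use the following design.

**Lemma 3.** Suppose that real matrices $T\in\mathbb R^{n\times r}$, $\bar R_j$, $G_j$ and a vector $\bar z$ satisfy, for all $j$,
$$R_jT=T\bar R_j+EFG_j,\qquad \bar R_j+\bar R_j^\top<-I,\qquad T\bar z=\bar\theta.\tag{5}$$
Then a VA of order $r$ is given, for a step of length $h_j$, by
$$z^+=z+\bar R_j^{-1}(z-\mu\bar z),\quad u=u_c+\mu\bar u-G_j(z^+-z),\quad y_c=y+Tz.\tag{6}$$

*Proof.* The inequality in (5) makes $\bar R_j$ invertible. Let $\Delta z=z^+-z$. Then
$$Tz+E(u_c-Fu)=T(z-\mu\bar z)+EFG_j\Delta z=(T\bar R_j+EFG_j)\Delta z=R_jT\Delta z,$$
which is (2). For $w\ne0$,
$$\|\bar R_jw+w\|^2-\|\bar R_jw\|^2=w^\top(\bar R_j+\bar R_j^\top+I)w<0.$$
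Thus each $\Phi^{h_j}=I+\bar R_j^{-1}$ is a strict Euclidean contraction, which gives b). Finally, $z^+-\mu\bar z=\Phi^{h_j}(z-\mu\bar z)$. If $\mu\to\bar\mu$, then $z\to\bar\mu\bar z$, and c) follows. ∎

We now show that (5) can be solved on open sets of plants.

**Lemma 4.** Let $\mathcal P_0\subset\mathcal P$ be real spaces, of dimensions $p_0<p$, of functions analytic in $\operatorname{Re}\lambda<0$ and real on the negative axis. Suppose that $\rho_j\mathcal P_0\subset\mathcal P$ for all $j$. Let $c\ge1$ be an integer such that
$$g:=c(p-p_0)\le m-1,\qquad n\ge(g+1)(p+1).$$
Then all plants in a nonempty open set of stable plants have a VA of order $n-cp$.

*Proof.* For Hurwitz $A$ and $\Omega\in\mathbb R^{c\times n}$, define
$$V=\bigcap_{f\in\mathcal P}\ker\Omega f(A),\qquad V_0=\bigcap_{f\in\mathcal P_0}\ker\Omega f(A).$$
Then $V\subset V_0$ and $R_jV\subset V_0$. Let $K(A,E)$ have as columns the vectors $f(A)Ee_i$, for $i\le g$ and $f$ in a basis of $\mathcal P_0$, and the vectors $f(A)Ee_m$, for $f$ in a basis of $\mathcal P$. The equation $\Omega K=0$ says that $Ee_1,\dots,Ee_g\in V_0$ and $Ee_m\in V$.

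Call a solution $(A,E,\Omega)$ of $\Omega K=0$ *good* if:

1. $\dim V=n-cp$, so that $\dim V_0/V=g$;
2. $Ee_1,\dots,Ee_g$ span a complement of $V$ in $V_0$;
3. the maps $\bar R_j:V\to V$, obtained by projecting $R_j|_V$ along this complement, satisfy $\bar R_j+\bar R_j^\top<-I$ in an orthonormal basis.

Goodness is an open condition among the solutions of $\Omega K=0$.

Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with negative entries such that no nonzero $f\in\mathcal P$ vanishes at $p$ of them. A generic choice does this. Choose disjoint index sets $J_1,\dots,J_g,J_m$ of size $p+1$. For $i\le c$, let the $i$-th row of $\Omega$ be the indicator of $J_i$. Then condition 1 holds. The linear space $\{E:\Omega K(A,E)=0\}$ contains the following two elements.

- *An $E$ that gives a good triple.* Take $Ee_m=0$, and let $Ee_1,\dots,Ee_g$ be a basis of the orthogonal complement of $V$ in $V_0$. Condition 3 holds because $R_j$ is symmetric and $R_j<-I$.
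- *An $E$ for which $K$ has full column rank.* For $i\in\{1,\dots,g,m\}$, take $Ee_i\ne0$ supported on $J_i$ and orthogonal to $(f(\lambda_1),\dots,f(\lambda_n))$ for all $f\in\mathcal P$. By the choice of $A$, all its entries on $J_i$ are nonzero. The supports are disjoint, so the columns of $K$ are independent.

Moving slightly from the first element towards the second gives an $E$ with both properties. For all nearby $(A',E')$, set $K'=K(A',E')$ and $\Omega'=\Omega(I-K'K'^\dagger)$. Then $\Omega'K'=0$ and $\Omega'$ is close to $\Omega$. Hence all pairs $(A,E)$ in a nonempty open set $\mathcal O$ extend to good triples.

Choose a pair in $\mathcal O$ with $\operatorname{rank}E=m$, and choose $C_v$ with $C_vE=[I_q\ \ 0]$. At this plant, $\bar u$ in (4) is continuous and equal to zero. For every nearby plant, replacing the last column of $E$ by $-\bar\theta$ therefore gives a pair in $\mathcal O$, and leaves $EF$ unchanged. An orthonormal basis $T$ of the corresponding $V$ satisfies (5). ∎

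## IV. Order bounds under VSR

Theorems 1–3 treat, in turn, many periods, incommensurate periods and commensurate periods. A VA for $\mathcal H$ is also a VA for each subset of $\mathcal H$, so every lower bound extends to larger sets of periods.

### A. At least as many periods as actuators

**Theorem 1.**

i) If $s\ge m$, then for almost every plant every VA has order at least $n-m+1$.

ii) For every $\mathcal H$ and $n\ge2m$, order $n-m+1$ is attained on a nonempty open set of stable plants.

iii) For every $\mathcal H$, each plant with $A$ Hurwitz, $\operatorname{rank}B=m$ and $\operatorname{rank}C_vEF=q$ has a VA of order at most $n-m+2$.

*Proof.* i) Identify row vectors with polynomials in $\zeta$ of degree less than $n$. Let $S$ be multiplication by $\zeta$ modulo $\zeta^n$. Let the columns of $E_*$ read the top $m$ coefficients, so that
$$wE_*=0\iff\deg w<n-m.\tag{7}$$

The functions $1,\rho_1,\dots,\rho_m$ are linearly independent, since they have different decay rates as $\lambda\to+\infty$. Being analytic, they have a nonzero Wronskian at some $\lambda_0>0$. Their span thus contains functions $f_1,\dots,f_m$ such that $f_i$ vanishes at $\lambda_0$ to order exactly $i$.

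Take $A=\lambda_0I+S$ and $E=E_*$, and suppose that (3) holds for some $k\ge m$. Then $U\neq0$. Choose a nonzero $w\in U$ whose order of vanishing $o$ at $\zeta=0$ is largest. By (7), $o+m<n$. The vectors $wf_i(A)\in W$ have orders $o+1,\dots,o+m$, so they are independent modulo $U$. This contradicts $\dim W/U=m-1$. Lemmas 1 and 2 give i).

ii) Apply Lemma 4 with $\mathcal P_0=0$, $\mathcal P$ the constants, and $c=m-1$.

iii) Choose coordinates in which $A+A^\top<0$. For $x=(A^{h_j}-I)w\neq0$,
$$x^\top(R_j+R_j^\top+I)x=\|A^{h_j}w\|^2-\|w\|^2<0.$$
Let $T$ be an orthonormal basis of $(\operatorname{im}EF)^\perp+\mathbb R\bar\theta$, and put $\bar R_j=T^\top R_jT$. The columns of $R_jT-T\bar R_j$ lie in $(\operatorname{im}T)^\perp\subset\operatorname{im}EF$. Hence (5) holds. ∎

### B. Incommensurate periods

With fewer periods, the commutativity of the $R_j$ permits a larger saving. For incommensurate periods the saving is still bounded independently of $n$.

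**Theorem 2.** Let $s\ge2$, and let $h_1,\dots,h_s$ be linearly independent over $\mathbb Q$.

i) For almost every plant, the order $r$ of every VA satisfies
$$n-r\le\frac{m(m-1)}2\qquad\text{and}\qquad n-r\le2(s-1)\,m^{s/(s-1)}.$$

ii) Let $d\geq 0$ be the largest integer with $\binom{d+s-1}{s-1}\le m-1$, and let $p=\binom{d+s}{s}$. If $n\ge m(p+1)$, then order $n-p$ is attained on a nonempty open set of stable plants.

For $s=2$ we have $p=m(m-1)/2$, so the first bound is exact. For fixed $s$ and $m\to\infty$ we have $p=\Theta(m^{s/(s-1)})$, so the second bound has the correct exponent.

*Proof.* Distinct monomials in $e^{\lambda h_1},\dots,e^{\lambda h_s}$ are exponentials with distinct exponents. These functions are therefore algebraically independent, and so are $\rho_1,\dots,\rho_s$.

For ii), apply Lemma 4 with $c=1$. Take $\mathcal P$ and $\mathcal P_0$ to be the polynomials in $\rho_1,\dots,\rho_s$ of total degree at most $d$ and less than $d$, respectively.

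For i), both bounds are immediate if $n-r<m$. By Lemma 1, it remains to bound any $k$ for which $P_k$ holds on a set of plants of positive measure.

*Reduction to sets of integers.* By Lemma 2, $P_k$ holds for all complex $A$ and $E$, and in particular for diagonal $A$. The points $(\rho_1(\lambda),\dots,\rho_s(\lambda))$ are Zariski dense in $\mathbb C^s$. Hence $P_k$ holds for all diagonal $R_1,\dots,R_s$ and all $E$. By invariance, it holds when the $R_j$ are powers of one diagonalisable matrix. By closedness, it holds when they are powers of any one matrix.

We may thus take $R_j=S^{a_j}$ and $E=E_*$, with any integers $1\le a_j\le m$. We always take $a_s=m$. Let $\deg U\subset\deg W$ be the sets of degrees of the nonzero elements of $U$ and $W$. Their sizes are $k-m+1$ and $k$. By (7), multiplying an element of $U$ by $\zeta^{a_j}$ involves no truncation, so
$$\deg U+a_j\subset\deg W.\tag{8}$$

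For each residue class $i$ modulo $m$, let $t_i$ count the elements of $\deg W$ in that class, and let $d_i$ count those of $\deg W\setminus\deg U$. Then
$$\sum_it_i=k,\qquad\sum_id_i=m-1,\qquad t_i\le d_i+t_{i+a_j}.\tag{9}$$
By (8) with $a_s=m$, the largest element of $\deg W$ in a class cannot belong to $\deg U$. Thus $t_i>0$ implies $d_i\ge1$. Since there are $m$ classes, at least one is *empty*, meaning that $t_i=0$.

*First bound.* Take $a_1=1$, and shift the labels $1,\dots,m$ cyclically so that class $m$ is empty. By (9), $t_i\le d_i+\dots+d_{m-1}$. Each nonempty class before $i$ uses at least one unit of the total $m-1$. The successive nonempty classes therefore have sizes at most $m-1,m-2,\dots$. Hence $k\le m(m-1)/2$.

*Second bound.* Put $b=\lceil m^{1/(s-1)}\rceil$, and take $a_j=\min(b^{j-1},m)$ for $j<s$. By expansion in base $b$, every residue $\delta$ is a sum of at most $L=(s-1)(b-1)$ of the $a_j$, with repetitions. Fix one such sum for each $\delta$, and denote its partial sums by $0=\delta_0,\delta_1,\dots,\delta_{l(\delta)}=\delta$.

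Let $\eta\ge1$ be the number of empty classes, and let $\epsilon_i=\max(d_i-1,0)$. Then $\sum_i\epsilon_i=(m-1)-(m-\eta)=\eta-1$. Whenever class $i+\delta$ is empty, (9) gives
$$t_i\le L+\sum_{l<l(\delta)}\epsilon_{i+\delta_l}.$$
Sum over the $m\eta$ such pairs $(i,\delta)$, and extend the sum of the $\epsilon$ terms to all pairs. This yields
$$\eta k\le m\eta L+mL(\eta-1).$$
Hence $k\le2mL\le2(s-1)m^{s/(s-1)}$. ∎

### C. Commensurate periods

The first bound of Theorem 2 applies whenever some two periods have an irrational ratio. Otherwise $h_j=a_jh_0$, where the positive integers $a_j$ have greatest common divisor one. Define
$$\pi(\zeta)=\operatorname{lcm}_j(\zeta^{a_j}-1),\qquad D=\deg\pi,\qquad c=\Big\lfloor\frac{m-1}D\Big\rfloor.\tag{10}$$
Thus $D$ is the number of complex numbers that are an $a_j$-th root of unity for some $j$.

For almost every $A$, the matrix $Z=e^{Ah_0}$ has distinct eigenvalues $\zeta_1,\dots,\zeta_n$, none of which is a root of $\pi$. Fix such an $A$, use a complex eigenbasis, and let $E_\nu$ be the $\nu$-th row of $E$ in that basis. We need an auxiliary result.

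**Lemma 5.** For almost every $B$, the following statements hold for all integers $L\ge0$ and $\alpha\ge1$, and every $m\times\alpha$ polynomial matrix $Q$ of degree at most $L$ and rank $\alpha$ over $\mathbb C(\zeta)$.

i) $E_\nu Q(\zeta_\nu)=0$ for at most $L+m(L+1)$ indices $\nu$.

ii) If a row vector $w$ has at least $\ell>L$ nonzero entries and
$$\sum_\nu w_\nu\zeta_\nu^iE_\nu Q(\zeta_\nu)=0\qquad(0\le i<\ell-L),\tag{11}$$
then $\alpha(\ell-L)\le n+m^2(L+1)$.

*Proof.* Consider an algebraic family of linear subspaces of $\mathbb C^{n\times m}$, each of codimension greater than the number of parameters of the family. By the fibre dimension theorem [12, Ch. 1], their union lies in a proper algebraic subset. This subset corresponds to a null set of real $B$. We apply this fact to countably many families.

For i), the first column of $Q$ has $m(L+1)$ parameters and vanishes at no more than $L$ of the $\zeta_\nu$. Each other index at which $E_\nu Q(\zeta_\nu)=0$ imposes an independent linear condition on $E$.

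For ii), the pair $(w,Q)$ has at most $n+m^2(L+1)$ parameters. It suffices to show that the $\alpha(\ell-L)$ scalar conditions (11) on $E$ are independent. A dependence among them is a polynomial vector $f$ of degree less than $\ell-L$ such that $Q(\zeta_\nu)f(\zeta_\nu)=0$ whenever $w_\nu\ne0$. Since $\deg Qf<\ell$, this forces $Qf=0$, and hence $f=0$. ∎

**Theorem 3.** Let the periods be commensurate, with $D$ and $c$ as in (10).

i) There is a constant $\kappa$, depending only on $m$ and $a_1,\dots,a_s$, such that for almost every plant the order $r$ of every VA satisfies
$$n-r\le\frac{c\,n}{cD+1}+\kappa.$$

ii) If $n\ge m(D+1)$, then all plants in a nonempty open set of stable plants have a VA with
$$n-r\ge\frac{c\,n}{cD+1}-2c.$$

*Proof.* For ii) with $c=0$, use Theorem 1-ii). For $c\ge1$, put $p=\lfloor n/(cD+1)\rfloor-1\ge D$. Let $\mathcal P$ consist of the real polynomials of degree less than $p$ in $\zeta=e^{\lambda h_0}$, and let $\mathcal P_0$ consist of the multiples of $\pi$ among them. Then $p-p_0=D$, and Lemma 4 applies.

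For i), take a plant satisfying Lemma 5, and let $U\subset W$ satisfy (3). By Lemma 1, it suffices to bound $k$. We enclose $W$ in a sum of chains, and then bound the number and the length of the long chains.

*Step 1: chains.* Since $R_jZ^{a_j}=R_j+I$, the subspace $UR_jZ^{a_j}$ lies in both $W$ and $WZ^{a_j}$. These two spaces are therefore at distance at most $m-1$ in the metric $k-\dim(\,\cdot\cap\cdot\,)$ on $k$-dimensional subspaces. This metric is invariant under $Z$. Choose integers $n_j$ with $\sum_jn_ja_j=1$. The triangle inequality gives
$$\dim(W+WZ)-k\le\beta:=(m-1)\sum_j|n_j|.$$

Put $W_\tau=W+WZ+\dots+WZ^\tau$. The increments $\gamma_\tau=\dim W_{\tau+1}/W_\tau$ are nonincreasing, because $Z$ maps each of these quotients onto the next. Also $\gamma_0\le\beta$. Hence $\gamma_\tau=\dots=\gamma_{\tau+D}=:\gamma$ for some $\tau\le\beta D$. Let $Y=W_\tau$. Then
$$W\subset Y,\qquad\dim Y\le k+\beta^2D.$$

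Apply the Kronecker canonical form [11, Ch. XII] to the pencil formed by the inclusion and by $Z$, both regarded as maps from $Y$ to $Y+YZ$. As the inclusion is injective, $Y$ has a basis consisting of a basis of a $Z$-invariant subspace $Y_0$ together with $\gamma$ chains
$$w_i,\ w_iZ,\ \dots,\ w_iZ^{\ell_i-1}\qquad(i=1,\dots,\gamma).$$
These vectors remain independent when each chain is prolonged by $D$ further vectors, since they then span $W_{\tau+D}$, which has dimension $\dim Y+\gamma D$. As $Z$ has distinct eigenvalues, $Y_0$ consists of the rows supported on some index set $J$.

*Step 2: the number of long chains.* Write $\sum_j(\zeta^{a_j}-1)^{-1}=\sigma(\zeta)/\pi(\zeta)$, with $\deg\sigma<D$. At a root $\omega$ of $\pi$, the residue of this function is $\omega\sum_{j:\,\omega^{a_j}=1}a_j^{-1}\ne0$. Thus $\sigma$ and $\pi$ are coprime. Define
$$X=\sum_jR_j=\sigma(Z)\pi(Z)^{-1},\qquad t=\beta^2D+1,\qquad L=tD,$$
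$$W'=\{w:\ wX^l\in U\ \text{ for }0\le l<t\}.$$
Since $UX\subset W$, each successive condition in the definition of $W'$ removes at most $m-1$ dimensions from $W$. Hence $\dim W'\ge k-t(m-1)$.

For $w\in W'$, all of $w,wX,\dots,wX^t$ lie in $Y$. Let $w_if_l(Z)$, with $\deg f_l<\ell_i$, be the component of $wX^l$ along chain $i$. The identity $wX^l\sigma(Z)=wX^{l+1}\pi(Z)$ and the independence of the prolonged chains give $f_l\sigma=f_{l+1}\pi$. Therefore $f_0\sigma^t=f_t\pi^t$, and $\pi^t$ divides $f_0$.

Call chain $i$ *long* if $\ell_i>L$, and let $c'$ be the number of long chains. We have shown that $W'$ is contained in
$$Y'=Y_0+\operatorname{span}\{w_i\pi(Z)^tZ^l:\ i\text{ long},\ 0\le l<\ell_i-L\}.$$
Since $\dim Y'\le\dim Y-c'tD$,
$$0\le\dim Y'/W'\le\beta^2D+t(m-1-c'D)<t(m-c'D).\tag{12}$$
In particular, $c'D<m$, so $c'\le c$.

*Step 3: the length of the chains.* Each polynomial vector $f(\xi)=\sum_{l<t}\phi_l\xi^l$, with $\phi_l\in\mathbb C^m$, defines a column $\sum_lX^lE\phi_l$. This column annihilates $W'$, because $UE=0$. By (12), the vectors $f$ whose columns annihilate all of $Y'$ form a space of dimension greater than $tc'D$.

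A space of polynomial vectors of degree less than $t$ that has rank $\alpha$ over $\mathbb C(\xi)$ has dimension at most $t\alpha$, since projection onto some $\alpha$ coordinates is injective. Our space therefore contains $\alpha=c'D+1$ vectors independent over $\mathbb C(\xi)$. Let them be the columns of $Q_0$, and put
$$Q(\zeta)=\pi(\zeta)^t\,Q_0\big(\sigma(\zeta)/\pi(\zeta)\big).$$
This is a polynomial matrix of degree at most $L$. It has rank $\alpha$ because $\sigma/\pi$ is not constant.

Annihilation of $Y_0$ means that $E_\nu Q(\zeta_\nu)=0$ for $\nu\in J$. By Lemma 5-i), $\dim Y_0\le L+m(L+1)$.

For a long chain, annihilation of $Y'$ gives (11) with $w=w_i$ and $\ell=\ell_i$. The row $w_i$ has at least $\ell_i$ nonzero entries, since its chain is independent. By Lemma 5-ii),
$$\ell_i\le L+\frac{n+m^2(L+1)}{c'D+1}.$$
The other chains have total length at most $\beta L$. Adding these bounds, we obtain
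$$k\le\dim Y\le\frac{c'n}{c'D+1}+\kappa\le\frac{c\,n}{cD+1}+\kappa,$$
with $\kappa$ depending only on $m$ and the $a_j$. ∎

A saving proportional to $n$ is thus possible on sets of plants of positive measure if and only if the periods are commensurate and $D<m$. For one period, $D=1$ and the least such order is $n/m+O(1)$. For two or more commensurate periods, $D\ge2$, so $c/(cD+1)<1/2$ however many actuators are available.

## V. Example

Consider plants with $m=5$ actuators and $n$ large. The table gives the least order attainable on a set of plants of positive measure.

| Sampling periods | $D$ | Least order |
|---|---|---|
| $\{h\}$ | 1 | $n/5+O(1)$ |
| $\{h,2h\}$ | 2 | $3n/5+O(1)$ |
| $\{h,3h\}$ | 3 | $3n/4+O(1)$ |
| $\{2h,3h\}$ or $\{h,2h,4h\}$ | 4 | $4n/5+O(1)$ |
| $\{h,5h\}$ | 5 | $n-O(1)$ |
| $\{h,\sqrt2\,h\}$ | – | $n-10$, for $n\ge55$ |
| any five or more | – | $n-4$, for $n\ge10$ |

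The design of Lemma 3 also reduces the second-order VA used in [1] for the two-tank plant
$$A=\begin{pmatrix}-1/4&0\\1/4&-1/4\end{pmatrix},\quad B=\begin{pmatrix}1&-1/2\\0&1/2\end{pmatrix},\quad C_v=\begin{pmatrix}0&1\end{pmatrix}.$$
Here $E=\left(\begin{smallmatrix}-4&2\\-4&0\end{smallmatrix}\right)$, $\bar u=0$ and $\bar\theta=-2e_1$. Take $T=e_1$ and $\bar z=-2$. For a period $h$, put $\tau=h/4$ and $a=e^{-\tau}$. The equations in (5) hold with
$$\bar R=\frac{a\tau-(1-a)}{(1-a)^2},\qquad G=\frac{a\tau}{4(1-a)^2}\,e_1.$$
The inequality $2\bar R<-1$ is equivalent to $\sinh\tau>\tau$, which holds for all $h>0$. Hence (6) is a first-order VA for every finite set of periods. Order zero is impossible because $B^h$ is invertible.

Since $C_vT=0$, the level of the second tank agrees with that of the healthy plant at every sampling instant. The drawback is light damping: the VA pole $1+1/\bar R$ tends to $-1$ as $h\to0$.

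## VI. Conclusions

We have bounded the order of virtual actuators that hide one actuator outage exactly, from state measurements, under controller-driven sampling. For large $n$, the bounds are exact for two incommensurate periods and for $m$ or more periods. They are exact up to an additive constant for all commensurate sets. For $3\le s<m$ rationally independent periods, the largest saving is determined only up to a factor that depends on $s$.

The lower bounds hold for almost every plant, and the matching designs exist on open sets of stable plants. Partial measurements, approximate fault hiding, and output matrices $T$ that depend on past periods remain to be studied.
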